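# Sharp growth conditions for sparse learning with Lipschitz loss functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the $k$-sparse minimizer of a theoretical Lipschitz loss can be estimated from $n$ samples with bounded, well-conditioned covariates in dimension $p$. No generative model is assumed. Existing bounds reach the least-squares rate $\psi\asymp\sqrt{k\log(ep/k)/n}$ under a growth condition, which for such covariates reads $n\gtrsim k^2\log p$. For $p\ge k^3$, we show that the minimax L2 error is
$$\psi+\sqrt k\,\psi^{2+2a},$$
as long as this quantity is at most one and $n/k$ exceeds a polylogarithm. The exponent is $a=0$ for the hinge and quantile losses and $a=1$ for the logistic loss. For quantile regression with an $\alpha$-Hölder conditional density, it is $a=\min\{\alpha,2\alpha/(2\alpha+1)\}$. The rate is exact up to constants when $a=0$, and up to logarithms in the second term otherwise.

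Consequently, no estimator can dispense with a growth condition. The usual one is necessary for the hinge and quantile losses. Up to logarithms, the right one is $n\gtrsim k^{10/7}$ for Lipschitz densities and $n\gtrsim k^{4/3}$ for logistic regression. The upper bounds also cover group sparsity.

## 1 Introduction

Let $(x_i,y_i)_{i\le n}$ be independent samples from a law $P$ on $\mathbb R^p\times\mathcal Y$. Given a convex Lipschitz loss $f$, we want to estimate
$$\beta^*\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\mathcal L(\beta),\qquad \mathcal L(\beta)=\mathbb E f(x\cdot\beta,y).$$
As in Dedieu (2019), $\beta^*$ has at most $k$ non-zero entries and is defined by this minimization only. It need not describe a conditional quantile or a conditional probability.

Dedieu (2019) gives L2 bounds of order $\psi$ for the L1 and Slope estimators, treating the hinge, quantile and logistic losses together. These bounds rest on a *growth condition*: $\mathcal L$ must dominate a quadratic function, in nearly sparse directions, up to a radius $r^*\gtrsim\psi$. If the covariates are only known to be bounded, $|x\cdot h|$ can be as large as $\sqrt k\|h\|_2$ for a $k$-sparse $h$. One can then only guarantee $r^*\gtrsim k^{-1/2}$, and the condition becomes $n\gtrsim k^2\log(ep/k)$. Least-squares only needs $n\gtrsim k$, up to logarithms.

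**What this paper is about:** We find the minimax rate on both sides of the growth condition, through three results.

- For every Lipschitz loss, best subset selection has excess risk of order $\psi^2$ and error of order $\psi+\sqrt k\psi^2$ at a nearly linear sample size (Theorem 1).
- For logistic regression, and for quantile regression with a Hölder density, a new estimator lowers the second term to $\sqrt k\psi^{2+2a}$, up to logarithms (Theorem 2).
- No estimator does better (Theorem 3).

The least-squares rate is therefore not the minimax rate of this problem, and the three losses are not equally hard. The results are statistical: the estimators are not claimed to run in polynomial time.

**Organization of the paper:** Section 2 reviews earlier work and Section 3 lists the assumptions. Section 4 states the bounds and deduces the sharp growth conditions. Section 5 compares them with least-squares. The proofs are in the appendices.

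## 2 Related work

For least-squares, the rate $\psi$ is minimax (Raskutti et al., 2011) and is attained by Lasso and Slope (Bellec et al., 2018). Wang and He (2024) prove the same lower bound for well-specified quantile regression.

For Lipschitz losses, one line of work restricts the sample size so that the estimator stays where the risk is quadratic. It includes van de Geer (2008), Belloni and Chernozhukov (2011), Dedieu (2019) and, for L0 estimators, Dedieu et al. (2021). For bounded covariates, Equation (3.9) and Lemma 2 of Belloni and Chernozhukov require $n\gtrsim k^2\log p$. For logistic regression, Bach (2010) and Ostrovskii and Bach (2021) obtain critical sample sizes that are quadratic in the dimension. The latter also obtain nearly linear ones under stronger sub-Gaussian assumptions.

A second line of work assumes that the quadratic region is large. Alquier et al. (2019) and Chinot et al. (2020) use Bernstein conditions, typically verified through bounded predictors or an equivalence of moments. Chen and Lee (2020) study L0 quantile regression with a density bounded below on an interval of length proportional to $k$. For general bounded covariates, these conditions do not hold with dimension-free constants.

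We are not aware of an earlier lower bound showing that a growth condition is needed by all estimators, or of an upper bound of order $\psi$ at $n\ll k^2$ under the assumptions below. Borrowed techniques are credited after each theorem.

## 3 Framework of study

Let $\mathcal S$ be a known family of subsets of $\{1,\dots,p\}$, each of size at most $k$. Let $\Theta$ be the set of vectors supported in a member of $\mathcal S$. We assume $\beta^*\in\Theta$ and define
$$\psi^2=\frac{k+\log|\mathcal S|}{n},\qquad \ell=\log(np),\qquad L(h)=\mathcal L(\beta^*+h)-\mathcal L(\beta^*).$$
In the *sparse case*, $\mathcal S$ contains all sets of size $k$, and $\psi^2\asymp k\log(ep/k)/n$. In the *group case*, $\mathcal S$ contains the unions of $s$ among $G$ groups that have total size at most $k$, and $\psi^2\lesssim(k+s\log(eG/s))/n$.

We write $\nu[g]=\int g\,d\nu$ and $\rho(t)=\min(t^2,|t|)$. Note that $\rho(s+t)\le2\rho(s)+2\rho(t)$.

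**Assumption 1 (Lipschitz loss).** For every $y$, the function $f(\cdot,y)$ is convex and 1-Lipschitz.

**Assumption 2 (Bounded design).** It holds $\|x\|_\infty\le1$ almost surely, and $\mathbb E xx^\top\preceq I$.

**Assumption 3 (Curvature at the minimizer).** There is a measure $\nu$ of mass at most one on $[-1,1]^p$ such that
$$\nu[xx^\top]\succeq\kappa I\qquad\text{and}\qquad L(h)\ge\nu[\rho(x\cdot h)]\quad\text{for all }h.$$

Thus a covariate vector only has to supply curvature while its prediction moves by less than one. For quantile regression we add the usual density condition, with a parameter $\alpha\in[0,1]$.

**Assumption 4 (Conditional density).** Given $x$, the response has a density $\varphi_x\le1$. It satisfies $\varphi_x\ge\kappa$ on $x\cdot\beta^*+[-1,1]$, and $|\varphi_x(s)-\varphi_x(t)|\le|s-t|^\alpha$ for $s\ne t$.

The last requirement is vacuous for $\alpha=0$. We study three models, each satisfying Assumptions 1–3, and attach an exponent $a$ to each.

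**Support vector machines.** The loss is $f(t,y)=(1-yt)_+$, and $a=0$.

**Logistic regression.** The loss is $f(t,y)=\log(1+e^{-yt})$, and $a=1$. Let $\sigma(t)=1/(1+e^{-t})$. Since $\sigma'(s+t)\ge\sigma'(s)e^{-|t|}$, we have $L(h)\ge\frac13\mathbb E[\sigma'(x\cdot\beta^*)\rho(x\cdot h)]$. Up to constants, Assumption 3 therefore says exactly that $\nabla^2\mathcal L(\beta^*)\succeq\kappa I$.

**Quantile regression.** The loss is $f(t,y)=(\theta-\mathbf 1\{y\le t\})(y-t)$ for a fixed $\theta\in(0,1)$. Assumption 4 holds, and
$$a=\min\Big\{\alpha,\frac{2\alpha}{2\alpha+1}\Big\}.$$
Up to constants, Assumption 3 now says that the smallest eigenvalue of $\mathbb Exx^\top$ is bounded below.

The minimax error of a model is
$$\mathfrak R=\inf\Big\{r:\ \text{some estimator satisfies }\ \mathbb P\big(\|\hat\beta-\beta^*\|_2\le r\big)\ge\tfrac34\ \text{ for every }P\text{ in the model}\Big\}.$$
Constants $c,C,C_0,\dots$ are positive and depend only on $\kappa$, $\theta$ and $\alpha$. The values of $c$ and $C$ may change from line to line.

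## 4 Statistical analysis

### 4.1 An upper bound for all Lipschitz losses

Let $\mathcal L_n$ be the empirical risk, and consider its approximate minimizers over $\Theta$:
$$\mathcal K=\Big\{\beta\in\Theta:\ \mathcal L_n(\beta)\le\inf_\Theta\mathcal L_n+\delta/4\Big\},\qquad\delta=C_0\psi^2 .$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $C_0$ is large enough and that $n\ge Ck\ell^4$. With probability at least $0.96$, the set $\mathcal K$ contains $\beta^*$, and every $\beta\in\mathcal K$ satisfies*
$$L(\beta-\beta^*)\le C_0\psi^2,\qquad\|\beta-\beta^*\|_2\le C\big(\psi+\sqrt k\,\psi^2\big).$$

The proof is in Appendix B.

**Connection with prior work:** The excess risk has the fast rate although no Bernstein condition is available. The sublevel set $\{L\le\delta\}$ can be much longer than $\sqrt\delta$, but Lemma 3 shows that it is long in few directions. That lemma uses Maurey's sampling method (Pisier, 1981) inside a chaining argument, as in Rudelson and Vershynin (2008). The additional step is to shrink the L1 radius at every scale by means of the bound on the risk.

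### 4.2 A faster rate for smooth risks

**Theorem 2.** *Consider logistic regression, or quantile regression with $\alpha\in(0,1]$, and let $n\ge Ck\ell^9$. There is an estimator, depending on $\mathcal S$, $\kappa$ and $\alpha$, that satisfies with probability at least $0.9$*
$$\|\hat\beta-\beta^*\|_2\le C\big(\psi+\ell^{10}\sqrt k\,\psi^{2+2a}\big).$$

The estimator and the proof are in Appendix C. An element of $\mathcal K$ that is far from $\beta^*$ must make large prediction errors on a small set of covariates, and we would like to test its score on that set. Without a generative model, however, the score of $\beta^*$ is only orthogonal to *linear* functions of $x$. We therefore let an online learner imitate the desired test function by linear ones. The learner works in an L1 ball of radius of order $\sqrt k\psi$. For the logistic loss, its average regret is of order $k\psi^2/n\le\psi^4$, up to logarithms.

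**Connection with prior work:** Orthogonalized scores are the basis of debiasing (Zhang and Zhang, 2014; Belloni et al., 2019). Deshpande et al. (2019) use predictable weights to make the noise a martingale. Here a regret inequality replaces the estimation of an inverse Hessian, whose sparsity is not assumed.

### 4.3 Lower bounds for coefficients estimation

**Theorem 3.** *Consider any of the three models in the sparse case, with $\kappa\le\kappa_0$ for a constant $\kappa_0>0$ depending only on $\theta$. If $k\ge C$, $p\ge k^3$ and $n\ge Ck\ell^4$, then*
$$\mathfrak R\ge c\min\big\{1,\ \psi+\sqrt k\,\psi^{2+2a}\big\}.$$

The proof is in Appendix D. Its mechanism is as follows. Take a sparse unit vector $u$ whose curvature comes from a fraction $1/k$ of the observations, on which $x\cdot u\approx\sqrt k$. Because the loss is Lipschitz, these observations contribute at most about $k^{-1/2}$ to the gradient. Let $x\cdot u=\lambda$ on a constant fraction of the other observations. An undetectable sparse perturbation shifts their mean score by $\Delta\asymp\psi^{1+a}$. When $\lambda\Delta\asymp k^{-1/2}$, this shift overcomes the rare observations, and the minimizer moves by $\Delta/\lambda\asymp\sqrt k\Delta^2$.

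**Connection with prior work:** Undetectable sparse mixtures are classical in detection and in inference on one coefficient (Ingster et al., 2010; Cai and Guo, 2017). For $\alpha>1/2$ we perturb two nuisance components together, in the spirit of Robins et al. (2009). In those works the perturbation has a second-order effect, smaller than the error on the full parameter. The saturation of a Lipschitz loss amplifies this effect until it dominates.

In the setting of Theorem 3 we have $\psi^2\asymp k\log p/n$. Comparing the terms in the three theorems gives the sharp growth conditions.

**Corollary 1.** *In the setting of Theorem 3, let $k\to\infty$ with $n\ge Ck\ell^9$.*

*(i) The least-squares rate $\mathfrak R=O(\psi)$ requires $n\gtrsim k^{(2+2a)/(1+2a)}\log p$.*

*(ii) Consistency, $\mathfrak R\to0$, requires $n\gg k^{(3+2a)/(2+2a)}\log p$.*

*For $a=0$ both conditions are also sufficient. For $a>0$ they are sufficient once their right-hand sides are multiplied by $\ell^{20}$.*

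**Discussion:** For the hinge and quantile losses, the growth condition of Dedieu (2019) cannot be weakened over this class of designs, not even by a logarithm. For the logistic loss it can be weakened by a polynomial factor, but not removed.

The distributions behind the second term of Theorem 3 are misspecified, so we make no claim that this term is needed in well-specified models. We also leave open the logarithmic gap for $a>0$, and lower bounds for $p<k^3$ and for the group case.

## 5 Connection with least-squares

Consider the squared loss with bounded residuals, Assumption 2 and $\mathbb Exx^\top\succeq\kappa I$. The empirical restricted eigenvalue condition holds once $n/k$ exceeds a polylogarithm (Rudelson and Zhou, 2013). The argument of Bickel et al. (2009) then gives Lasso the error $\sqrt{k\log p/n}$, whether or not the linear model is correct. The mechanism of Theorem 3 is absent, because the gradient contributed by the rare observations keeps growing with the error.

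### 5.1 Summary

The table collects the rates for $p\ge k^3$. The first row is sharp up to constants and the others up to logarithms.

| Loss | Minimax L2 error | Rate $\psi$ needs | Consistency needs |
|---|---|---|---|
| hinge, quantile | $\psi+\sqrt k\psi^2$ | $n\gtrsim k^2\log p$ | $n\gg k^{3/2}\log p$ |
| quantile, $\alpha=1/2$ | $\psi+\sqrt k\psi^3$ | $n\gtrsim k^{3/2}$ | $n\gg k^{4/3}$ |
| quantile, $\alpha=1$ | $\psi+\sqrt k\psi^{10/3}$ | $n\gtrsim k^{10/7}$ | $n\gg k^{13/10}$ |
| logistic | $\psi+\sqrt k\psi^4$ | $n\gtrsim k^{4/3}$ | $n\gg k^{5/4}$ |
| least-squares (known) | $\psi$ | $n\gtrsim k$ | $n\gg k$ |

# Appendices

## A Useful properties of bounded designs

We write $\mathbb B$ for the L1 unit ball, $P_m$ for the empirical measure of $m\le n$ samples, and $\epsilon_i$ for independent random signs. Assumption 2 is in force and $k\le n$. Other notation is local to each appendix.

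### A.1 Preliminary results

We use four known facts.

**(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991). If $\phi(\cdot\,;x,y)$ is 1-Lipschitz and vanishes at zero, then
$$\mathbb E\sup_{v\in V}|(P_m-P)\phi(x\cdot v;x,y)|\le4\,\mathbb E\sup_{v\in V}|P_m[\epsilon\,x\cdot v]|.$$

**(F2) Sparse eigenvalues** (Rudelson and Vershynin, 2008). Let $2\le r\le m$ and $\Lambda^2=\sup P_m(x\cdot v)^2$, the supremum being over $r$-sparse unit vectors. Over the same vectors,
$$\mathbb E_\epsilon\sup|P_m[\epsilon(x\cdot v)^2]|\le C\Lambda\sqrt{r\ell^4/m}.$$
We always take $r=\lfloor m/\ell^4\rfloor$. Symmetrization then gives $\mathbb E\Lambda^2\le1+C\mathbb E\Lambda$, so $\mathbb E\Lambda^2\le C$.

**(F3) Freedman's inequality** (Freedman, 1975). Let $Z_i$ be adapted with $|Z_i|\le b$, and let $0<\lambda\le1/(2b)$. With probability at least $1-2e^{-z}$,
$$\Big|\sum_i(Z_i-\mathbb E_{i-1}Z_i)\Big|\le\lambda\sum_i\mathbb E_{i-1}Z_i^2+z/\lambda .$$
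If $Z_i\ge0$, the choice $\lambda=1/(2b)$ shows that each of $\sum Z_i$ and $\sum\mathbb E_{i-1}Z_i$ is at most twice the other plus $4bz$.

**(F4) Follow the regularized leader** (Shalev-Shwartz, 2012). Let $\Psi\ge0$ be $\gamma$-strongly convex for $\|\cdot\|_1$ on a compact convex set $\mathcal C$. Let $u_i$ minimize $\Psi(u)+\sum_{j<i}g_j\cdot u$ over $\mathcal C$. For every sequence $(g_i)$ and every $z\in\mathcal C$,
$$\sum_ig_i\cdot(u_i-z)\le\Psi(z)+\gamma^{-1}\sum_i\|g_i\|_\infty^2 .$$
For $q=1+1/\ell$, the function $\|u\|_q^2$ is $2/(e^2\ell)$-strongly convex for $\|\cdot\|_1$.

The next two lemmas are standard. The second is the margin argument of Schapire et al. (1998).

**Lemma 1.** *For $A,s>0$ there is a set $\mathcal M(A,s)\subset A\mathbb B$ with $\log|\mathcal M(A,s)|\le C\ell(1+A^2\ell/s^2)$ and the following property. For each $v\in A\mathbb B$ and each measure $Q$ of mass at most $2n$ on $[-1,1]^p$, some $\bar v\in\mathcal M(A,s)$ satisfies $Q(|x\cdot(v-\bar v)|>s)\le n^{-10}$.*

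**Proof.** Take all averages of $N=\lceil CA^2\ell/s^2\rceil$ elements of $\{0,\pm Ae_1,\dots,\pm Ae_p\}$. Draw $N$ such elements independently with mean $v$. By Hoeffding's inequality, the expected $Q$-measure of the exceptional set is at most $4n\exp(-Ns^2/2A^2)$. ∎

If $Q$ gives mass at least one to each sample point, the approximation holds at all of them.

**Lemma 2.** *Let $0<s\le A$. With probability at least $1-n^{-2}$, for all $u\in A\mathbb B$ and both orderings $(Q,Q')$ of $(P,P_m)$,*
$$Q(|x\cdot u|>2s)\le2Q'(|x\cdot u|>s)+CA^2\ell^2/(ms^2).$$

**Proof.** Apply Lemma 1 to $P+mP_m$ with accuracy $s/2$. Outside a set that misses the sample and has probability at most $n^{-10}$, the event $\{|x\cdot\bar u|>3s/2\}$ lies between the two events of the statement. Apply (F3) to its indicator, with a union bound over $\bar u$. ∎

### A.2 The size of a sublevel set

**Lemma 3.** *Let $\nu$ have mass at most one on $[-1,1]^p$, with $\nu[xx^\top]\succeq\kappa I$. Let $1/n\le\mu\le n^2$, $0\le A\le n$ and $D=1+k\mu+A^2$. Suppose that every $v\in V$ is the sum of a $2k$-sparse vector and an element of $A\mathbb B$, and satisfies $\nu[\rho(x\cdot v)]\le\mu$.*

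*(i) The set $V$ can be split into $\exp(CD\ell^2)$ sets of L2 diameter at most $C\sqrt\mu$.*

*(ii) If $V$ is finite, $m\ge3k\ell^4$ and $m\mu\ge A^2\ell^4$, then*
$$\mathbb E\max_{v\in V}|P_m[\epsilon\,x\cdot v]|\le C\sqrt{\mu/m}\,\big(\ell^2\sqrt D+\sqrt{\log(2|V|)}\big).$$

**Proof.** Add $0$ to $V$. A difference $d$ of two elements satisfies
$$\|d\|_1\le2\sqrt k\|d\|_2+2A,\qquad\nu[\rho(x\cdot d)]\le4\mu.\tag{1}$$
For $T\ge1$ we have $b^2\le T\rho(b)$ whenever $|b|\le T$. Hence
$$\kappa\|d\|_2^2\le4\mu T+\|d\|_1^2\,\nu(|x\cdot d|>T).\tag{2}$$
Taking $T=\max(1,\|d\|_1)$ and using (1) gives $\|d\|_1\le2^J$, for an integer $J$ with $2^J\le CD\le Cn^3$.

We build nested partitions $\mathcal A_J=\{V\},\mathcal A_{J-1},\dots,\mathcal A_0$ such that differences within a cell of $\mathcal A_j$ satisfy $\nu(|x\cdot d|>2^j)\le2n^{-10}$. By (2) and (1), such differences obey
$$\|d\|_2^2\le C\mu2^j,\qquad\|d\|_1^2\le CD2^j .$$
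To refine a cell of $\mathcal A_j$, translate one of its points to the origin and apply Lemma 1 to $\nu$ with accuracy $2^{j-2}$. Group together the vectors that share an approximant. This creates at most $\exp(CD\ell^22^{-j})$ cells with the required property. Summing a geometric series gives $\log|\mathcal A_j|\le CD\ell^22^{-j}$. The case $j=0$ is (i).

For (ii), take $r$ and $\Lambda$ from (F2). Splitting $d$ into blocks of $r$ coordinates of decreasing size gives
$$\|x\cdot d\|_{L^2(P_m)}\le\Lambda\big(\|d\|_2+\|d\|_1/\sqrt r\big).$$
Since $r\ge3k$ and $A^2/r\le2\mu$, this is at most $C\Lambda\sqrt{\mu2^j}$ within a cell of $\mathcal A_j$.

Choose a representative in every cell, with $0$ at level $J$, and write $v$ as a telescoping sum along its representatives. Condition on the covariates and apply the sub-Gaussian maximal inequality at each level. Each of the $J\le C\ell$ levels contributes at most $C\Lambda\sqrt{\mu D\ell^2/m}$. The last link, from level $0$ to $v$, contributes at most $C\Lambda\sqrt{\mu\log(2|V|)/m}$. ∎

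## B Proof of Theorem 1

Let $S^*$ be the support of $\beta^*$. Let $\mathcal H$ be the set of vectors $h$ with $L(h)\le\delta$ that are supported in $S\cup S^*$ for some $S\in\mathcal S$. For $h\in\mathcal H$, Assumption 3 gives $\kappa\|h\|_2^2\le\delta\max(1,\sqrt{2k}\|h\|_2)$, so
$$\|h\|_2\le C\big(\sqrt\delta+\sqrt k\,\delta\big).\tag{3}$$

**Step 1: Uniform deviation.** If $k\delta\le1$, let $V=\{0\}$. Otherwise let $V$ contain one point from each cell given by Lemma 3(i), applied to $\mathcal H$ with $A=0$ and $\mu=\delta$. In both cases, every $h\in\mathcal H$ is within $C\sqrt\delta$ of $V$. By Lemma 3(ii),
$$\mathbb E\max_{v\in V}|P_n[\epsilon\,x\cdot v]|\le C\delta\ell^2\sqrt{k/n}.$$

The remainders $h-v$ lie in at most $|\mathcal S|^2$ coordinate subspaces of dimension at most $3k$. The unit sphere of each has a $1/2$-net of size at most $5^{3k}$. By (F2) and the maximal inequality, the remainders contribute at most $C\sqrt\delta\,\psi$.

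Put $L_n(h)=\mathcal L_n(\beta^*+h)-\mathcal L_n(\beta^*)$. For $C_0$ and $n/(k\ell^4)$ large enough, (F1) gives
$$\mathbb E\sup_{\mathcal H}|L_n-L|\le C\delta\ell^2\sqrt{k/n}+C\sqrt\delta\,\psi\le\delta/100 .$$
So this supremum is at most $\delta/4$ with probability at least $0.96$. We work on that event.

**Step 2: Localization.** Let $\beta\in\Theta$ and $h=\beta-\beta^*$, and suppose that $L_n(h)\le\delta/4$. If $L(h)>\delta$, choose $s\in(0,1)$ with $L(sh)=\delta$. Then $sh\in\mathcal H$, so $L_n(sh)\ge3\delta/4$. Convexity gives $L_n(sh)\le\delta/4$, a contradiction.

Hence $h\in\mathcal H$, and in particular $L_n(h)\ge-\delta/4$. It follows that $\beta^*\in\mathcal K\subset\beta^*+\mathcal H$. Equation (3) concludes the proof. ∎

## C Proof of Theorem 2

### C.1 Setup

The derivative of the loss is $f'(s,y)=\sigma(s)-\mathbf 1\{y=1\}$ or $f'(s,y)=\mathbf 1\{y\le s\}-\theta$. It is non-decreasing in $s$, and its range is contained in a subinterval of $[-1,1]$ of length one. Put $\xi=f'(x\cdot\beta^*,y)$, so that $P[\xi x]=0$. Put also $F_x(s)=\mathbb E[f'(s,y)\mid x]$.

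For logistic regression let $w(x)=\sigma'(x\cdot\beta^*)$ and $\alpha=1$. For quantile regression let $w=1$. In both models, for $s,s'\in x\cdot\beta^*+[-1,1]$,
$$cw\le F_x'(s)\le Cw,\qquad|F_x'(s)-F_x'(s')|\le Cw|s-s'|^\alpha.\tag{4}$$
In this appendix $\nu[g]=P[wg]$. Letting $h\to0$ in Assumption 3 gives $\nu[xx^\top]\succeq\kappa I$, and (4) gives $\nu[\rho(x\cdot h)]\le CL(h)$.

Compute $\mathcal K$ and $\delta\asymp\psi^2$ from the first half of the sample, and assume the conclusion of Theorem 1. If $k\delta\le1$, any element of $\mathcal K$ has error at most $C\psi$. We may therefore assume $k\delta>1$.

Let $\mathcal N$ be a maximal $C_1\sqrt\delta$-separated subset of $\mathcal K$, with $C_1$ large, and let $A=C_1\sqrt{2k\delta}$. By maximality and Lemma 3(i),
$$\mathcal K\subset\mathcal N+A\mathbb B,\qquad\log|\mathcal N|\le CA^2\ell^2 .$$

The estimator runs through thresholds $t$, which start in $[\sqrt\delta,2\sqrt\delta)$, double at each round and end at $1/500$. There are at most $C\ell$ rounds. Each uses a fresh batch of $m\ge cn/\ell$ samples from the second half. Define
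$$\eta=\frac{A^2\ell^8}{m}\le C\ell^9\delta^2,\qquad B_t=B+t^{-2},\qquad(\tau,B)=\begin{cases}(\sqrt\delta,\ 1)&\text{(logistic)},\\ (\delta^{1/(2\alpha+1)},\ \delta^{-1/(2\alpha+1)})&\text{(quantile)}.\end{cases}$$
The sample size condition makes $\delta$ and $\tau$ as small as needed.

Round $t$ receives a set $\mathcal K_t\subset\mathcal K$ containing $\beta^*$, and a deterministic number $Q_t$ such that
$$\nu\big[(|x\cdot(\beta-\beta^*)|\wedge16t)^{2+2\alpha}\big]\le Q_t\qquad\text{for all }\beta\in\mathcal K_t.\tag{5}$$
Put $E_t=Q_t+\tau^{2\alpha}\delta+\eta B_t$. We show that the round returns a set $\mathcal K_{2t}\subset\mathcal K_t$ containing $\beta^*$, such that
$$\nu\big[\rho(x\cdot h)\mathbf 1\{|x\cdot h|>16t\}\big]\le CE_t\qquad\text{for all }h\in\mathcal K_{2t}-\beta^*.\tag{6}$$

### C.2 Definition of one round

Let $[b]$ be the projection of a real number $b$ on $[-4t,4t]$, and let $\operatorname{sft}(b)=b-[b]$. Fix a pilot $\tilde\beta\in\mathcal K_t$, and define
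$$\mathcal G=\mathcal N+\mathcal M(A,t/2),\qquad\mathcal C=\{u\in4A\mathbb B:\ |x_i\cdot u|\le t\text{ on the first half}\}.$$
These objects do not depend on the current batch, and $\log|\mathcal G|\le CA^2\ell^2/t^2$.

Say that $\beta'\in\mathcal G$ *matches* $\beta$ if $\|\beta-\beta'\|_1\le2A$ and $|x_i\cdot(\beta-\beta')|\le t/2$ on both the first half and the current batch. By Lemma 1, every element of $\mathcal K$ has a match.

We attach a test to each pair $(\beta_1,\beta_2)\in\mathcal G^2$. With $\bar h=\beta_2-\beta_1$, let
$$\iota=\operatorname{sft}(x\cdot\bar h),\qquad r_u=[x\cdot\bar h]+[x\cdot u],\qquad I=\{x:|x\cdot\bar h|\le50t\}.$$
Here $\iota$ is the test function that we want to imitate, and $r_u$ is the error of the imitation $x\cdot\bar h+[x\cdot u]$. Note that $|r_u|\le8t$.

Let $\pi$ be the projection of $x\cdot\tilde\beta$ on $x\cdot\beta_1+[-60t,60t]$. Define a weight $\omega$ and a score $g_\beta$ as follows. On $I$,
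$$\omega=\frac{f'(\pi+\tau,y)-f'(\pi-\tau,y)}{2\tau},\qquad g_\beta=f'(\pi,y)+\omega\,(x\cdot\beta-\pi).$$
Outside $I$,
$$\omega=\frac{f'(\max_jx\cdot\beta_j-t,\,y)-f'(\min_jx\cdot\beta_j+t,\,y)}{|\iota|\wedge1},\qquad g_\beta=f'(x\cdot\beta,y).$$
In both cases $0\le\omega\le B_t$.

Index the batch by $i=1,\dots,m$, and let a subscript $i$ denote evaluation at $(x_i,y_i)$. Run (F4) on $\mathcal C$ with $\Psi(u)=30B_t\ell\|u\|_q^2$ and gradients $\omega_ir_ix_i$, where $r_i=r_{u_i}(x_i)$. Each $u_i$ depends only on earlier samples. Since $\Psi$ is $8B_t$-strongly convex,
$$\sum_i\omega_ir_i\,x_i\cdot(u_i-z)\le CB_t\ell A^2+\frac18\sum_i\omega_ir_i^2\qquad\text{for all }z\in\mathcal C.\tag{7}$$
Finally, let
$$T(\beta)=\frac1m\sum_ig_{\beta,i}\,(\iota_i+r_i),\qquad W=\frac1m\sum_i\omega_i\big(\rho(\iota_i)+r_i^2\big).$$

We remove $\beta$ from $\mathcal K_t$ if $T(\beta)>W/24+C_2E_t$ for some pair whose second element matches $\beta$. The remaining elements form $\mathcal K_{2t}$. The estimator is any element that survives all rounds, or $0$ if there is none.

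### C.3 Analysis of one round

We condition on the data used before the current batch.

**Step 1: The signal.** Suppose that $\beta_1$ matches $\beta^*$ and that $\beta_2$ matches $\beta$. We claim that
$$T(\beta)-T(\beta^*)\ge W/8-C\eta B_t.\tag{8}$$

Put $h=\beta-\beta^*$, $z=h-\bar h\in\mathcal C$ and $b=x\cdot h$. On the batch $|x\cdot z|\le t$, so $|b-\iota|\le5t$ and $b\iota\ge\iota^2$. Moreover $r_u\operatorname{sft}(x\cdot u)\ge0$ for every $u$. Dropping the index $i$, we get
$$r\,x\cdot(u-z)\ge r\,([x\cdot u]-x\cdot z)=r(r-b+\iota).$$
By (7), it is therefore enough to prove at each point of the batch that
$$(g_\beta-g_{\beta^*})(\iota+r)+\omega r(r-b+\iota)\ge\tfrac14\omega\big(\rho(\iota)+r^2\big).$$

On $I$ we have $g_\beta-g_{\beta^*}=\omega b$. The left-hand side equals $\omega(b\iota+r\iota+r^2)$, which is at least $\frac12\omega(\iota^2+r^2)$.

Outside $I$ we have $|\iota|\ge46t$. By monotonicity of $f'$, the difference $g_\beta-g_{\beta^*}$ has the sign of $\iota$ and modulus at least $\omega(|\iota|\wedge1)$. The first term is thus at least $\frac12\omega\rho(\iota)$. The second is at least $\frac12\omega(r^2-25t^2)$, and $25t^2\le\rho(\iota)/2$. This proves (8).

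**Step 2: Clipping is rare.** Apply Lemma 2 to $4A\mathbb B$ on the first half, and then on the batch. For all $u\in\mathcal C$ and $s=t,2t,4t,\dots$, both $P(|x\cdot u|>2s)$ and $P_m(|x\cdot u|>4s)$ are at most $CA^2\ell^2/(ms^2)$. They vanish for $s>4A$. Summing over $s$ gives, for all $u\in\mathcal C$,
$$P(|x\cdot u|>2t)\le C\eta/t^2,\qquad(P+P_m)\big[\operatorname{sft}(x\cdot u)^2+t|\operatorname{sft}(x\cdot u)|\big]\le C\eta.\tag{9}$$

**Step 3: A fixed linear proxy.** For each pair, define
$$\bar R=\frac1m\sum_i\nu[r_{u_i}^2],\qquad U=\nu[\rho(\iota)]+\bar R.$$
Let $u^\circ$ minimize $\nu[r_u^2]$ over $\mathcal C$, and put $v=\bar h+u^\circ$. Then
$$x\cdot v=\iota+r_{u^\circ}+\operatorname{sft}(x\cdot u^\circ),\qquad\text{so}\qquad\nu[\rho(x\cdot v)]\le C(U+\eta).\tag{10}$$
The vectors $v$ do not depend on the batch, and there are at most $|\mathcal G|^2$ of them. Each is a $2k$-sparse vector plus an element of $6A\mathbb B$, and $\|v\|_1\le n$ by (3).

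Introduce the function
$$\Gamma(b)=w^+(b-2)_++w^-(-b-2)_+,\qquad w^\pm=\big|f'(x\cdot\beta^*\pm\tfrac12,y)-f'(x\cdot\beta^*\pm\tfrac14,y)\big|,$$
which is 1-Lipschitz in $b$. For each of the $O(\ell)$ values $\mu=\eta,2\eta,4\eta,\dots\le2n$, apply (F1) and Lemma 3(ii) to the vectors $v$ with $\nu[\rho(x\cdot v)]\le\mu$. Then apply Markov's inequality with a factor $C\ell^2$. Outside an event of probability $c/\ell$, with $c$ as small as we wish, we obtain for all these $\mu$ and $v$
$$|P_m[\xi\,x\cdot v]|+|(P_m-P)\Gamma(\pm x\cdot v)|\le C\mu\sqrt{k\ell^8/m}+C\sqrt{\mu\eta}/t .$$
Let $\varepsilon>0$ be a small constant, chosen below. If $n/(k\ell^9)$ is large enough, (10) gives for all pairs
$$|P_m[\xi\,x\cdot v]|+|(P_m-P)\Gamma(\pm x\cdot v)|\le\varepsilon U+C_\varepsilon\eta/t^2.\tag{11}$$

**Step 4: $W$ controls $U$.** Call a pair *good* if one of its elements matches $\beta^*$. For any pair, let
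$$\Omega=\{x:\ \min_j|x\cdot(\beta_j-\beta^*)|\le2t\}.$$
For a good pair, $\Omega$ contains the batch, and $P(\Omega^c)\le C\eta/t^2$ by (9). Below, (F3) is always applied to all pairs at once, good or not, with $z=CA^2\ell^2/t^2\le Cm\eta/t^2$.

On $I\cap\Omega$, the interval that defines $\pi$ contains $x\cdot\beta^*$. Hence
$$d:=|\pi-x\cdot\beta^*|\le\min\big(120t,\ |x\cdot(\tilde\beta-\beta^*)|\big).\tag{12}$$
On $\Omega\setminus I$, the interval that defines $\omega$ has length at least $|\iota|$ and an endpoint within $3t$ of $x\cdot\beta^*$. By (4), it follows that $\mathbb E[\omega\mid x]\ge cw$ on all of $\Omega$.

The variables $\omega_i((\iota_i^2\wedge1)+r_i^2)\mathbf 1_\Omega(x_i)$ lie in $[0,Ct^2B_t]$. For good pairs, (F3) therefore gives
$$\nu[\iota^2\wedge1]+\bar R\le C(W+\eta B_t).\tag{13}$$

It remains to control large values of $\iota$. By (10),
$$\rho(\iota)\le3(\iota^2\wedge1)+(|x\cdot v|-2)_++|\operatorname{sft}(x\cdot u^\circ)|.$$
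By (4), $\nu[(|x\cdot v|-2)_+]\le CP\Gamma(\pm x\cdot v)$ for either sign.

Suppose that $\beta_1$ matches $\beta^*$. On the batch, $\iota>1$ implies $\omega\ge w^+$, and $\iota<-1$ implies $\omega\ge w^-$. Hence
$$\Gamma(x\cdot v)\le\omega\rho(\iota)+|\operatorname{sft}(x\cdot u^\circ)|.$$
If $\beta_2$ matches $\beta^*$, the same bound holds for $\Gamma(-x\cdot v)$. Combine these inequalities with (9), (11) and (13), and absorb the term $C\varepsilon U$. For good pairs and small $\varepsilon$,
$$U\le C_3W+C_\varepsilon\eta B_t,\tag{14}$$
where $C_3$ does not depend on $\varepsilon$.

**Step 5: The noise.** Put $e=(g_{\beta^*}-\xi)\mathbf 1_{I\cap\Omega}$. For a good pair, (10) gives
$$T(\beta^*)=P_m[\xi\,x\cdot v]-P_m[\xi\operatorname{sft}(x\cdot u^\circ)]+\frac1m\sum_i\xi_i\big([x_i\cdot u_i]-[x_i\cdot u^\circ]\big)+\frac1m\sum_ie_i(\iota_i+r_i).$$
The first two terms are bounded by (11) and (9).

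The summands of the third term are bounded by one. Their conditional means have modulus at most $C\eta/t$, because of $P[\xi x]=0$ and (9). Their conditional second moments are at most
$$\|u_i-u^\circ\|_2^2\le\kappa^{-1}\nu[(x\cdot(u_i-u^\circ))^2]\le C(\nu[r_{u_i}^2]+\eta).$$
The last inequality uses the minimality of $u^\circ$ and (9). By (F3) with $\lambda=c\varepsilon$, the third term has modulus at most $\varepsilon U+C_\varepsilon\eta/t^2$.

For the fourth term, note that on $I\cap\Omega$
$$e=f'(\pi,y)-f'(x\cdot\beta^*,y)+\omega\,(x\cdot\beta^*-\pi),$$
and that $\omega\le B$ and $|\iota+r|\le54t$ there. By (4) and (12),
$$|\mathbb E[e\mid x]|\le Cw\,d(d+\tau)^\alpha,\qquad\mathbb E[e^2\mid x]\le Cw\,t^2B_t,\qquad|e(\iota+r)|\le Ct^2B_t .$$
Also $(\iota+r)^2\le2\rho(\iota)+2r^2$ on $I$. By (5) and (12), the average of the conditional means thus has modulus at most
$$\varepsilon U+C_\varepsilon\nu\big[(d^{2+2\alpha}+\tau^{2\alpha}d^2)\mathbf 1_{I\cap\Omega}\big]\le\varepsilon U+C_\varepsilon(Q_t+\tau^{2\alpha}\delta).$$
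By (F3) with $\lambda=c\varepsilon/(t^2B_t)$, the deviation from this average is at most $\varepsilon U+C_\varepsilon\eta B_t$.

Altogether $|T(\beta^*)|\le4\varepsilon U+C_\varepsilon E_t$. Fix $\varepsilon\le1/(96C_3)$, and then take $C_2$ large. By (14), every good pair satisfies
$$|T(\beta^*)|\le W/24+C_2E_t.\tag{15}$$

**Step 6: The survivors.** By (15), $\beta^*$ is not removed. Let $\beta$ be any survivor, and choose a pair as in Step 1. By (8) and (15),
$$W/8-C\eta B_t\le W/12+2C_2E_t .$$
So $W\le CE_t$, and $\nu[\rho(\iota)]\le CE_t$ by (14).

With $z=h-\bar h\in\mathcal C$, we have $x\cdot h=\iota+r_z+\operatorname{sft}(x\cdot z)$. Hence $|x\cdot h|\le2|\iota+\operatorname{sft}(x\cdot z)|$ whenever $|x\cdot h|>16t$. Together with (9), this proves (6).

### C.4 Conclusion

The failure probabilities of Section C.3, summed over all rounds, are at most $0.06$.

In the first round, (5) holds with $\mathcal K_t=\mathcal K$ and $Q_t=C\delta^{1+\alpha}$. For the next rounds, use
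$$(|b|\wedge32t)^{2+2\alpha}\le(|b|\wedge16t)^{2+2\alpha}+(32t)^{2\alpha}\rho(b)\mathbf 1\{|b|>16t\}.$$
By (6), we may take $Q_{2t}=Q_t+Ct^{2\alpha}E_t$. Over all thresholds, $\sum t^{2\alpha}\le C$ and $\sum t^{2\alpha-2}\le C\ell\delta^{\alpha-1}$. In the last round we therefore have
$$E_t\le C\big(\delta^{1+\alpha}+\tau^{2\alpha}\delta+\eta B+\ell\eta\delta^{\alpha-1}\big)\le C\ell^{10}\delta^{1+a}.$$
Let $h=\hat\beta-\beta^*$, which is $2k$-sparse. By (6),
$$\kappa\|h\|_2^2\le\nu[\rho(x\cdot h)]+\|h\|_1\,\nu\big[\rho(x\cdot h)\mathbf 1\{|x\cdot h|>1\}\big]\le C\delta+C\sqrt k\,\|h\|_2\,\ell^{10}\delta^{1+a}.$$
Solving for $\|h\|_2$ proves the theorem. ∎

## D Proof of Theorem 3

Steps 1–5 treat the logistic and quantile losses. Step 6 transfers the result to the hinge loss. The constants in this appendix do not depend on $\kappa$.

**Step 1: Response laws.** For a link $F$ and a level $q\in[0,1]$, we define a law $Y(F,q)$ whose risk $t\mapsto\mathbb Ef(t,y)$ has derivative
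$$c_0\,(F(t)-q)\qquad\text{on }[-3,3].\tag{16}$$

For the logistic loss, take $F=\sigma$, $c_0=1$ and $\mathbb P(y=1)=q$.

For the quantile loss, let $c_0=\min(\theta,1-\theta)/2$. Let $G$ be the distribution function whose density equals $1/9$ on $[-4,4]$ and decreases linearly to zero at $\pm5$. Let $F$ be a distribution function that equals $G$ outside $[0,2]$. Then $Y(F,q)$ is the law with distribution function
$$c_0F(t)+(\theta-c_0q)\,G(t+8)+(1-\theta-c_0+c_0q)\,G(t-8).$$

**Step 2: A hidden perturbation.** Let $d=2\lfloor k/8\rfloor$. Split the coordinates into four blocks. The first two have size $d$, and we call $u$ and $u'$ their indicator vectors normalized in L2. The third is a single coordinate, with basis vector $e$. The fourth has size $p'=p-2d-1$, and $z$ denotes a vector of independent random signs on it.

Let $\varsigma=c_*\min(\psi,k^{-1/(4+4a)})$, with $c_*$ small. For a subset $S$ of size $d$ of the fourth block, put
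$$\gamma_S=\frac{\varsigma}{\sqrt d}\mathbf 1_S,\qquad z^S=z\,\mathbf 1\{|z\cdot\gamma_S|\le\tfrac1{20}\},\qquad s=z^S\cdot\gamma_S .$$
By Hoeffding's inequality, $\mathbb P(z^S\ne z)\le n^{-2}$. The variable $s$ is symmetric and $\mathbb Es^2\le\varsigma^2$. Since $d$ is large, the central limit theorem gives $\mathbb P(\varsigma/2\le|s|\le\varsigma)\ge c$.

Let $\chi_0(t)=(1-t^2)_+^3$, $\chi_1(t)=t\chi_0(t/2)$ and $\tau=\varsigma^{2/(2\alpha+1)}$. With a small absolute constant $c'$, define
$$F_s(t)=\begin{cases}\sigma(t)&\text{(logistic)},\\[2pt] G(t)+c'\varsigma^{1+\alpha}\chi_0\big(\frac{t-1}\varsigma\big)&\text{(quantile, }\alpha\le\frac12),\\[2pt] G(t)-c'\tau^{1+\alpha}\tanh(s/\varsigma)\,\chi_1\big(\frac{t-1}\tau\big)&\text{(quantile, }\alpha>\frac12),\end{cases}$$
and let $F=F_0$. On $[-3,3]$ we have $c_1\le F_s'\le1$, with $c_1=1/25$. In the quantile cases, the densities of the laws $Y(F_s,q)$ are bounded by one and have $\alpha$-Hölder constant at most one. In all cases,
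$$\Delta:=F(1)-\mathbb EF_s(1+s)\asymp\varsigma^{1+a}.\tag{17}$$
In the first case, this holds because $\sigma$ is smooth and strongly concave near $1$. In the second, $\Delta=c'\varsigma^{1+\alpha}\mathbb E[1-\chi_0(s/\varsigma)]$. In the third, $\tau\ge\varsigma$ and
$$\Delta=c'\tau^{1+\alpha}\mathbb E[\tanh(s/\varsigma)\chi_1(s/\tau)]\asymp\tau^\alpha\varsigma .$$

Put $b=c_1\Delta/8$, and define $m_1$ by
$$\mathbb EF_s(m_1+s)=F(1)-2b .$$
Then $3\Delta/4\le m_1-1\le\Delta/c_1$. The function $\zeta\mapsto F(m_1-\zeta)-F(1+\zeta)$ is at least $3b$ at $(m_1-1)/4$ and vanishes at $(m_1-1)/2$. Let $\zeta\asymp\Delta$ be a point between these two where it equals $2b$. Set
$$\lambda=\frac1{4\sqrt d\,b},\qquad R=\frac\zeta\lambda\asymp\sqrt k\,\varsigma^{2+2a},\qquad M=2\sqrt d\,R\asymp d\Delta^2 .$$
For $c_*$ small we have $R\le1$.

It suffices to prove $\mathfrak R\ge cR$ and $\mathfrak R\ge c\psi$. If $\sqrt d\Delta\le C$, then $R\le C\psi$, and the first bound follows from the second. In Steps 3 and 4 we may therefore assume that $\lambda\le1$ and $M\ge10$.

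**Step 3: The hypotheses.** We need one more response law, denoted $Y_*$. Its risk has derivative $0$ at $0$ and $\pm c_0D$ at $\pm M$, for some $D\in[1/4,2]$, and has second derivative at least $c$ on $[-1,1]$.

For the logistic loss, take a fair coin, for which $D=\sigma(M)-1/2$. For the quantile loss, take the distribution function
$$\tfrac{c_0}3\big(G(t+M)+G(t)+G(t-M)\big)+(\theta-\tfrac{c_0}2)G(t+2M)+(1-\theta-\tfrac{c_0}2)G(t-2M).$$
Here $D=1/3$, and the density is at least $c_0/27$ within distance one of $0$ and of $\pm M$.

Let $\varrho=\mathbb E[sF_s(m_1+s)]/\mathbb Es^2$. Since $|F_s(m_1+s)-F(m_1)|\le2|s|$, we have $|\varrho|\le2$. The law $P_S$ is the following mixture.

| Type | Probability | Covariates | Response |
|---|---|---|---|
| 1 | $1/10$ | uniform signs on the first two blocks, with sum zero in each | $Y(F,\frac12)$ |
| 2 | $1/10$ | $u'$ | $Y(F,\ F(R)+\frac1{4\sqrt d})$ |
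| 3 | $1/10$ | $e$ | $Y(F,\ F(1+\zeta)+b)$ |
| 4 | $1/10$ | $\lambda u+e+z^S$ | $Y(F_s,\ F(1)-b+\varrho s)$ |
| 5 | $1/(40dD)$ for each sign | $\sqrt d\,(u\pm u')$ | $Y_*$ |
| 6 | the remainder | $0$ | $Y(F,\frac12)$ |

The law $P_0$ differs only in type 4, where $x=\lambda u+e+z$ and $y\sim Y(F,F(1)-b)$. We claim that the theoretical minimizers are
$$\beta_S=Ru+Ru'+(m_1-\zeta)e+\gamma_S,\qquad\beta_0=-Ru+Ru'+(1+\zeta)e .$$

The prediction on type 4 is $m_1+s$ under $\beta_S$, and $1$ under $\beta_0$. The gradient of the risk vanishes on the fourth block. For the coordinates in $S$ under $P_S$, this follows from exchangeability and the choice of $\varrho$. In all other cases it follows from the symmetry of each sign.

Types 1 and 6 contribute nothing to the gradient. In units of $c_0/10$, types 2 to 5 contribute
$$-\frac{u'}{4\sqrt d},\qquad\pm be,\qquad\mp b(\lambda u+e),\qquad\frac{\pm u+u'}{4\sqrt d},$$
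with the upper signs under $P_S$ and the lower signs under $P_0$. These vectors sum to zero, which proves the claim.

Assumption 2 follows by adding the second moment matrices of the types. For Assumption 3, note that the predictions on types 1 to 4 lie in $[-2,2]$, and that one of the two points of type 5 has prediction $0$. Let $\nu$ be a small constant multiple of the law of $x$, restricted to these covariates. By (16) and the choice of $Y_*$, we have $L(h)\ge\nu[\rho(x\cdot h)]$. Moreover $\nu[xx^\top]\succeq cI$, for the following reasons.

- Type 1 covers the directions of the first two blocks that are orthogonal to $u$ and $u'$.
- Types 2 and 3 cover $u'$ and $e$.
- Type 5 covers $u+u'$ or $u-u'$.
- Type 4 covers the fourth block, because $z^S$ is symmetric and $\mathbb E(z^S\cdot h)^2\ge(1-\sqrt3/n)\,\mathbb E(z\cdot h)^2$.

In the quantile case, Assumption 4 holds by construction. All these laws thus belong to the model when $\kappa\le\kappa_0$.

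**Step 4: The hypotheses cannot be distinguished.** Modify type 4 of $P_S$ in two ways. Put $z$ in place of $z^S$ in the covariates, and let $s$ be the projection of $z\cdot\gamma_S$ on $[-\frac1{20},\frac1{20}]$ in the response. The resulting law $P_S'$ is within $n^{-2}$ of $P_S$ in total variation.

The ratio $dP_S'/dP_0$ equals $1+\Phi(z\cdot\gamma_S)(y)$ on type 4, and one elsewhere. The map $\Phi$, from $\mathbb R$ to $L^2(Y(F,F(1)-b))$, is odd and $C$-Lipschitz. Indeed, the change of level contributes $\varrho s$ times a bounded function. For $\alpha>1/2$, the change of link contributes $\tanh(s/\varsigma)$ times a function of norm at most $C\tau^{\alpha+1/2}=C\varsigma$.

Given $S$ and $S'$, write $z\cdot\gamma_S=s_1+s_2$, where $s_1$ is the part supported on $S\cap S'$. By oddness $\mathbb E\Phi(s_2)=0$, so
$$\big\|\mathbb E[\Phi(s_1+s_2)\mid s_1]\big\|\le C|s_1|.$$
The same holds for $S'$, and the two sums are independent given $s_1$. Hence
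$$\mathbb E_0\Big[\frac{dP_S'}{dP_0}\frac{dP_{S'}'}{dP_0}\Big]\le1+C\varsigma^2|S\cap S'|/d .$$

Draw $S$ and $S'$ independently and uniformly. The moment generating function of $|S\cap S'|$ is at most that of a binomial variable with parameters $d$ and $d/p'$. The $\chi^2$ divergence of the mixture $\mathbb E_S(P_S')^{\otimes n}$ from $P_0^{\otimes n}$ therefore satisfies
$$1+\chi^2\le\exp\Big(\frac{d^2}{p'}\,e^{Cn\varsigma^2/d}\Big)\le\exp\big(p^{-1/6}\big).$$
Here we used $d^2/p'\le p^{-1/3}$ and $n\varsigma^2/d\le Cc_*^2\log p$.

It follows that $\mathbb E_SP_S^{\otimes n}$ and $P_0^{\otimes n}$ are within $1/10$ in total variation. On the other hand, $u\cdot\beta_S=R$ and $u\cdot\beta_0=-R$. If an estimator had error less than $R$ with probability $3/4$ under each law, the sign of $u\cdot\hat\beta$ would force this distance to be at least $1/2$. Hence $\mathfrak R\ge R$.

**Step 5: The classical term.** Now take $\varsigma=c_*\psi$, and let $z$ occupy all $p$ coordinates. Let $x=z^S$ and $y\sim Y(F,F(s))$, with $F=\sigma$ or $F=G$. This law belongs to the model, and its minimizer is $\gamma_S$.

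After the modification of Step 4, its Kullback–Leibler divergence from the law with $x=z$ and $y\sim Y(F,1/2)$ is at most $C\varsigma^2$. By the Varshamov–Gilbert bound, there are $\exp(cd\log(p/d))$ sets $S$ whose pairwise symmetric differences have size at least $d/2$. The corresponding vectors $\gamma_S$ are $\varsigma/\sqrt2$-separated.

For $c_*$ small, Fano's inequality shows that any procedure misidentifies $S$ with average probability at least $1/2-1/n$. Hence $\mathfrak R\ge c\psi$.

**Step 6: The hinge loss.** Start from the laws above with $\theta=1/2$ and $\alpha=0$. Give $Y_*$ the distribution function $G$ instead, so that $D=2$. Then $|y|\le13$, and everything above remains valid except Assumption 4, which is no longer needed. The number $m^*=\mathbb E|y-x\cdot\beta^*|$ lies in $[1/4,13]$, because the conditional densities are at most one.

Let $\epsilon$ be a random sign, let $V$ be uniform on $[0,52]$, and let $V'$ be uniform on $[-3,5]$. Let $Z\in\mathbb R^{p+2}$ take each of the values
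$$(\epsilon x,\,-\epsilon y,\,1),\qquad(0,\,V,\,0),\qquad(0,\,0,\,V')$$
with probability $1/3$. Draw an independent fair label in $\{-1,1\}$, and let the covariates be $Z$ times this label. Three times the hinge risk at $(\beta,t,t')$ equals
$$\tfrac12\mathbb E\max\big(|x\cdot\beta-ty|,\,|1-t'|\big)+g_1(t)+g_2(t'),$$
where $g_1(t)=\mathbb E(1-tV)_+$ and $g_2(t')=\frac{1-t'}2+\mathbb E(1-t'V')_+$.

The convex function $g_2$ is minimal at $1$ and strongly convex near $1$. For $t\ge1/52$ we have $g_1(t)=1/(104t)$. So the convex function $|t|m^*/2+g_1(t)$ is minimal at $t^*=(52m^*)^{-1/2}\in[1/26,1]$, and strongly convex on $[t^*/2,2t^*]$.

Let $H(h,h',h'')$ be three times the difference between the risks at $(\beta,t,t')=(t^*\beta^*+h,\ t^*+h',\ 1+h'')$ and at $(t^*\beta^*,t^*,1)$. Then
$$H\ge c\rho(h')+c\rho(h'')+\tfrac12\big(\mathbb E|x\cdot\beta-ty|-|t|m^*\big).$$
The last term is non-negative, so the minimizer is $(t^*\beta^*,t^*,1)$.

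If $|h'|\le t^*/2$, the last term equals
$$t\,L\big((h-h'\beta^*)/t\big)\ge c\,\nu[\rho(x\cdot h-h'\,x\cdot\beta^*)].$$
Since $|x\cdot\beta^*|\le2$ on the support of $\nu$, we get $\nu[\rho(x\cdot h)]\le CH$. If $|h'|>t^*/2$, then $H(h,0,h'')\le H+C|h'|\le CH$, and the previous case gives the same conclusion.

So Assumption 3 holds, with a small multiple of the sum of $\nu$ and of unit masses at the two new basis vectors. Dividing the covariates by $52$ gives Assumption 2. This multiplies the minimizer by $52$ and changes $\kappa_0$ by a constant factor.

The hinge sample is obtained from the median regression sample by a randomization that does not depend on the hypothesis. The testing bounds of Steps 4 and 5 therefore persist. So do the separations. In Step 4, the components along $u$ still have opposite signs and modulus at least $R$. In Step 5, $t^*$ does not depend on $S$. Applying the construction with $(k-2,p-2)$ in place of $(k,p)$ concludes the proof. ∎
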